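\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\pf}{\noindent\textbf{Proof:}\ \ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{The Collision Probability of 0-Bit Consistent Weighted Sampling\\ and the Min-Max Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Consistent weighted sampling} (CWS) maps a nonnegative vector to a pair $(i^*,t^*)$ whose collision probability is the min-max kernel $J$. The {\em 0-bit} version, used to train linear models in place of kernel machines, discards $t^*$. Its collision probability $P_0$ is close to $J$ in experiments, and explaining this has been an open problem since 2015. We determine the bias $P_0-J$ for all inputs, by an exact integral and by a simpler one that is always correct within a factor of 4. For vectors that sum to one, the bias lies between $\frac{1+J}{2}\Delta$ and $\Delta$, where $\Delta=\sum_i\min(u_i,v_i)\frac{|u_i-v_i|}{1+|u_i-v_i|}$, and both coefficients are optimal. Without normalization the approximation can fail in every dimension $D$: for $(1,\dots,1)$ and $(D,\dots,D)$ the kernel is $1/D$, while $P_0>0.158$ for large $D$. We find the threshold for this failure. We also show that keeping the lowest $b$ bits of $t^*$ gives worst-case bias $\Theta(2^{-b})$ in general and $\Theta(8^{-b})$ on normalized data.
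\end{abstract}

\section{Introduction}

Word counts, histograms and many other features are nonnegative and high-dimensional. For nonzero vectors $u,v\in[0,\infty)^D$, a standard measure of similarity is the {\em min-max kernel}, also called the weighted Jaccard similarity:
\begin{align}
J=J(u,v)=\frac{\sum_{i=1}^D\min(u_i,v_i)}{\sum_{i=1}^D\max(u_i,v_i)}.
\end{align}
It is the collision probability of a random hash function~\cite{Charikar,MMT,Ioffe}. A linear model trained on hash values can therefore stand in for a kernel machine, without forming the kernel matrix.

\subsection{Consistent Weighted Sampling and 0-Bit Consistent Weighted Sampling}

By CWS we mean the algorithm of Ioffe~\cite{Ioffe}. For each coordinate $i$, draw independent $r_i,c_i\sim\mathrm{Gamma}(2,1)$ and $\beta_i\sim\mathrm{Uniform}(0,1)$. The same draws are used for all vectors. For a weight $w>0$, put
\begin{align}\label{eqn_cws}
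t_i(w)=\Big\lfloor\frac{\log w}{r_i}+\beta_i\Big\rfloor,\qquad y_i(w)=e^{r_i(t_i(w)-\beta_i)},\qquad z_i(w)=y_i(w)e^{r_i},\qquad a_i(w)=\frac{c_i}{z_i(w)},
\end{align}
and put $a_i(0)=\infty$. The hash of $u$ consists of $i^*(u)=\arg\min_i a_i(u_i)$ and $t^*(u)=t_{i^*}(u_{i^*})$. Ioffe proved that
\begin{align}\label{eqn_ioffe}
\PR\big(i^*(u)=i^*(v),\ t^*(u)=t^*(v)\big)=J.
\end{align}

The integer $t^*$ is unbounded, which is inconvenient for a feature. One can hash the pair again into a small range, at a known cost in bias~\cite{Charikar}. Li~\cite{Li15} proposed simply to drop $t^*$, and found experimentally that little is lost. This {\em 0-bit CWS} has since been used for other kernels and for neural networks, and has been engineered for speed~\cite{Li17,LZ22,RSN}. To treat it together with the versions that keep the lowest $b$ bits of $t^*$, define
\begin{align}
P_b=\PR\big(i^*(u)=i^*(v),\ t^*(u)\equiv t^*(v)\ (\mathrm{mod}\ 2^b)\big),\qquad \Bias_b=P_b-J\geq0.
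\end{align}

The justification of $P_0\approx J$ was left open in~\cite{Li15}, and the problem is recorded again in the survey~\cite{Wu} and by Ertl~\cite{Ertl}. Some hypothesis is needed, since $P_0=1$ when $D=1$~\cite{Ertl}. For vectors that sum to one, the coupling inequality gives $P_0\leq 2J/(1+J)$, a bound that does not improve with the dimension.

Index-only collision probabilities are known for other samplers. Li, Li, Samorodnitsky and Zhao~\cite{LLSZ} left the question for CWS unresolved and computed the bias of a different sampler based on extremal processes. Moulton and Jiang~\cite{MJ} analyzed a scale-invariant sampler. For the rejection sampler on vectors that sum to one, Daliri, Musco and Suresh~\cite{DMS} obtained the collision probability
\begin{align}\label{eqn_rejection}
J+\frac{1+J}{2}\sum_i\min(u_i,v_i)|u_i-v_i|.
\end{align}
These results do not apply to (\ref{eqn_cws}), which reuses one periodic grid and one variable $c_i$ at all scales. We will see that this reuse changes the answer.

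\subsection{The Bias of 0-Bit Consistent Weighted Sampling}

Our results are as follows.
\begin{enumerate}
\item For all $u,v$ and $b$, we express $\Bias_b$ as a sum of integrals. Each is within a factor of 4 of an explicit double integral, and the factor tends to 1 when all entries are small relative to both totals.

\item For vectors that sum to one, we give optimal two-sided bounds in closed form. They imply $0\leq P_0-J\leq\sum_iu_iv_i$, which proves the approximation proposed in~\cite{Li15} when the mass is spread over many coordinates.

\item If each entry is at most a fraction $\delta$ of its vector's total, and the totals are within a factor $\Lambda$ of each other, the worst-case bias is $\Theta(\min(1,\Lambda\delta))$. Beyond this threshold the bias can oscillate with the ratio of the totals, and it can decay as slowly as $2/\log_2D$ while $J\to0$.

\item With $b$ bits, the worst-case bias is $\Theta(2^{-b})$ in general and $\Theta(8^{-b})$ for vectors that sum to one.
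\end{enumerate}

Throughout, $f\asymp g$ means that $f/g$ lies between two positive absolute constants, $x_+=\max(x,0)$, and
\begin{align}
U=\sum_iu_i,\qquad V=\sum_iv_i,\qquad p_i=\frac{u_i}{U},\qquad q_i=\frac{v_i}{V},\qquad \kappa=\frac{\max_i\max(u_i,v_i)}{\min(U,V)}.
\end{align}

\subsection{Paper Organization}

Section~\ref{sec_general} derives the general formula, and Section~\ref{sec_closed} turns it into closed-form bounds. Section~\ref{sec_flat} describes how the approximation fails for flat vectors of different scales. Section~\ref{sec_bits} treats $b\geq1$. Section~\ref{sec_class} gives a consequence for classification, and Section~\ref{sec_conclusion} summarizes. The longer proofs are in the appendices.

\section{The Collision Probability for General Nonnegative Data}\label{sec_general}

For $k\geq1$, let
\begin{align}\notag
B_{i,k}=\PR\big(i^*(u)=i^*(v)=i,\ |t^*(u)-t^*(v)|=k\big).
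\end{align}
By (\ref{eqn_ioffe}),
\begin{align}\label{eqn_split}
\Bias_b=\sum_{i=1}^D\ \sum_{k\geq1,\ 2^b\mid k}B_{i,k}.
\end{align}
We have $B_{i,k}=0$ if $u_iv_i=0$ or $u_i=v_i$. We state all formulas for $0<u_i<v_i$. For $0<v_i<u_i$, exchange the roles of the two vectors.

\subsection{A Single Coordinate}

In the next two lemmas we fix a coordinate and omit its subscript. The first is due to Ioffe~\cite{Ioffe}.

\begin{lemma}\label{lem_density}
For $w>0$, the variables $y(w)/w$, $w/z(w)$ and $c$ are independent, and the first two are uniform on $(0,1)$. The triple $(y(w),z(w),a(w))$ has density $ae^{-az}$ on $\{0<y<w<z,\ a>0\}$. In particular, $\PR(a(w)>s)=e^{-ws}$.
\end{lemma}
\pf The fractional part $\phi$ of $\frac{\log w}{r}+\beta$ is uniform and independent of $r$. Since $r\sim\mathrm{Gamma}(2,1)$, the variables $\log(w/y)=r\phi$ and $\log(z/w)=r(1-\phi)$ are independent standard exponentials. Thus $(y,z)$ has density $z^{-2}$. Given $(y,z)$, the variable $a=c/z$ has density $z^2ae^{-az}$. Integrating out $y$ and $z$ leaves $we^{-wa}$.\done

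The values of $a$ at two weights have a complicated joint law, because of the floor in (\ref{eqn_cws}). We avoid it by separating the common factor $c$ and using only the individual tails of the two dependent terms that remain. A factorization followed by an argument about marginal laws is also used in~\cite{LSH} to bound the collision probability of sign stable projections.

\begin{lemma}\label{lem_survival}
Let $w,w'\geq0$, $s>0$ and $0<\theta\leq1$. Put $g=w+\theta(w'-w)_+$ and $S=\PR(a(w)>s,\ a(w')>\theta s)$. Then
\begin{align}
e^{-gs}\ \leq\ S\ \leq\ \min\Big\{e^{-s\max(w,\theta w')},\ \ e^{-gs\,(1-s\max(w,w')/2)}\Big\}.
\end{align}
\end{lemma}
\pf If $w'\leq w$, then $a(w')\geq a(w)$ and $S=e^{-ws}$. If $w=0$, then $S=e^{-\theta w's}$. The claims hold in both cases, so assume $0<w<w'$. The two weights lie in different cells $[y,z)$ on the event
\begin{align}\notag
F=\{y(w')>w\}=\{z(w)\leq w'\}.
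\end{align}
By Lemma~\ref{lem_density}, $F$ has probability $1-w/w'$ and is independent of $(z(w'),c)$.

Write $S=\PR(c>sZ)$ with $Z=\max\{z(w),\theta z(w')\}$. Outside $F$ we have $Z=z(w)$. Hence, for $h>0$,
\begin{align}\notag
\PR(Z>h)\leq\PR(z(w)>h)+\PR(F)\,\PR(\theta z(w')>h)\leq\frac wh+\Big(1-\frac{w}{w'}\Big)\frac{\theta w'}{h}=\frac gh.
\end{align}
Since $\PR(z(g)>h)=\min(1,g/h)$, the variable $Z$ is stochastically smaller than $z(g)$. Both are independent of $c$, so $S\geq\PR(c>sz(g))=e^{-gs}$.

The first upper bound follows from the two marginal laws. For the second,
\begin{align}\notag
1-S\geq\PR(a(w)\leq s)+\PR(F,\ a(w')\leq\theta s)-\PR(F,\ a(w)\leq s).
\end{align}
The last probability is the integral of $ae^{-az}$ over $(y,z,a)\in(0,w)\times(w,w')\times(0,s)$, so it is at most $w(w'-w)s^2/2$. Applying $1-e^{-x}\geq x-x^2/2$ to the other two terms gives
\begin{align}\notag
1-S\geq ws\Big(1-\frac{w's}{2}\Big)+\theta(w'-w)s\Big(1-\frac{\theta w's}{2}\Big)\geq gs\Big(1-\frac{w's}{2}\Big).
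\end{align}
The claim follows from $1-x\leq e^{-x}$.\done

\subsection{The General Formula}

Let $0<u_i<v_i$ and $(y,z)=(y_i(u_i),z_i(u_i))$. The grid of coordinate $i$ is geometric with ratio $z/y$. Therefore $t_i(v_i)-t_i(u_i)=k$ exactly when $(y,z)$ belongs to
\begin{align}
R_{i,k}=\big\{(y,z):\ 0<y\leq u_i<z,\ \ y(z/y)^k\leq v_i<z(z/y)^k\big\}.
\end{align}
The sets $R_{i,k}$, $k\geq1$, partition the rectangle $(0,u_i]\times(u_i,v_i]$. On $R_{i,k}$ we write $\theta=(y/z)^k$. Then $a_i(v_i)=\theta a_i(u_i)$, and
\begin{align}\label{eqn_theta}
\frac{y}{v_i}\leq\theta\leq\frac yz,\qquad \theta v_i<z.
\end{align}
Define
\begin{align}\notag
S_j(s,\theta)=\PR\big(a_j(u_j)>s,\ a_j(v_j)>\theta s\big),\qquad Q_i(\theta)=\sum_{j\neq i}\big(u_j+\theta(v_j-u_j)_+\big).
\end{align}

\begin{theorem}\label{thm_general}
For $0<u_i<v_i$ and $k\geq1$,
\begin{align}\label{eqn_exact}
B_{i,k}=\iint_{R_{i,k}}\int_0^\infty se^{-sz}\prod_{j\neq i}S_j(s,\theta)\,ds\,dy\,dz.
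\end{align}
It satisfies
\begin{align}\label{eqn_main}
A_{i,k}\leq B_{i,k}\leq\min\{4,\ 1+48\kappa\}\,A_{i,k},\qquad\text{where}\quad A_{i,k}=\iint_{R_{i,k}}\frac{dy\,dz}{(z+Q_i(\theta))^2},
\end{align}
and also
\begin{align}\label{eqn_upper}
B_{i,k}\leq\iint_{R_{i,k}}\frac{dy\,dz}{\big(z+\max\{U-u_i,\ \theta(V-v_i)\}\big)^2}\leq\iint_{R_{i,k}}\frac{dy\,dz}{\max\{z,U,\theta V\}^2}.
\end{align}
\end{theorem}
\pf See Appendix~\ref{app_general}.\done

As a check, take $D=1$ and $u_1<v_1$. Summing (\ref{eqn_exact}) over $k$ gives $\int_0^{u_1}\int_{u_1}^{v_1}z^{-2}\,dz\,dy=1-J$, so $P_0=1$ as expected.

\section{Two Closed-Form Estimates of the Bias}\label{sec_closed}

\subsection{Normalized Data}

\begin{theorem}\label{thm_normalized}
If $U=V=1$, then
\begin{align}\label{eqn_normalized}
\frac{1+J}{2}\,\Delta\ \leq\ P_0-J\ \leq\ \Delta,\qquad\text{where}\quad\Delta=\sum_{i=1}^D\min(u_i,v_i)\frac{|u_i-v_i|}{1+|u_i-v_i|}\leq\sum_{i=1}^Du_iv_i.
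\end{align}
For every $J\in(0,1)$, neither of the coefficients $\frac{1+J}{2}$ and $1$ can be improved.
\end{theorem}
\pf See Appendix~\ref{app_normalized}.\done

For example, if no entry of $u$ exceeds $0.001$, then the bias is at most $0.001$ for every normalized $v$. When all entries are small, the lower bound agrees to first order with the bias in (\ref{eqn_rejection}).

\subsection{Unnormalized Data}

\begin{theorem}\label{thm_unnormalized}
For all $u$ and $v$,
\begin{align}
\frac{H}{2(1+\kappa)(2+\kappa)}\leq P_0-J\leq 2H,\qquad\text{where}\quad H=\sum_{i=1}^D\min(p_i,q_i)\Big(\frac{(v_i-u_i)_+}{U}+\frac{(u_i-v_i)_+}{V}\Big).
\end{align}
In particular, $H/12\leq P_0-J\leq2H$ whenever $\kappa\leq1$.
\end{theorem}
\pf See Appendix~\ref{app_unnormalized}.\done

In $H$, an entry of one vector is divided by the total of the {\em other} vector. It is therefore not enough for each vector to be spread out on its own.

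\begin{corollary}\label{cor_threshold}
Let $0<\delta\leq1\leq\Lambda$. Over all dimensions and all pairs with $\max_i\max(p_i,q_i)\leq\delta$ and $1/\Lambda\leq V/U\leq\Lambda$,
\begin{align}
\sup\,(P_0-J)\asymp\min(1,\Lambda\delta).
\end{align}
\end{corollary}
\pf The upper bound follows from $H\leq\kappa\leq\Lambda\delta$. For the lower bound, let $n=\lceil1/\delta\rceil+1$, so that $2\leq n\leq3/\delta$.

If $\Lambda\geq2$, take $u=(1,\dots,1)\in\mathbb{R}^n$ and $v=\min(\Lambda,n)\,u$. Then $\kappa\leq1$ and $H=(\min(\Lambda,n)-1)/n\geq\min(1,\Lambda\delta)/6$.

If $\Lambda<2$, take $n$ coordinates with $(u_i,v_i)=(\frac1{3n},\frac2{3n})$ and $n$ with these values exchanged. Then $\Delta\geq\frac1{9n}$, and Theorem~\ref{thm_normalized} applies.\done

\section{Flat Vectors at Different Scales}\label{sec_flat}

Consider
\begin{align}\label{eqn_flat}
u=(1,\dots,1)\in\mathbb{R}^D,\qquad v=\Lambda u,\qquad\Lambda>1.
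\end{align}
Here $J=1/\Lambda$, and each of the two indices is uniform on $\{1,\dots,D\}$. One might expect $P_0$ to be of order $1/\Lambda+1/D$. It can be far larger.

\begin{theorem}\label{thm_flat}
For the vectors (\ref{eqn_flat}), the following hold.
\begin{enumerate}
\item[(a)] If $\Lambda=D$, then $\displaystyle\liminf_{D\to\infty}P_0\geq\frac{\pi}{6\sqrt3}+\log\frac{\sqrt3}{2}>0.158$.
\item[(b)] Fix $\gamma>0$, let $\Lambda=D^\gamma$, and let $d(\gamma)$ be the distance from $\gamma$ to the nearest positive integer. As $D\to\infty$,
\begin{align}
P_0-J=\Theta\big(D^{-d(\gamma)/\lceil\gamma\rceil}\big),
\end{align}
with constants depending only on $\gamma$.
\item[(c)] For each $D$, the limit $P_\infty(D)=\lim_{\Lambda\to\infty}P_0$ exists. As $D\to\infty$,
\begin{align}
P_\infty(D)=\frac{2+o(1)}{\log_2D}.
\end{align}
\end{enumerate}
\end{theorem}
\pf See Appendix~\ref{app_flat}.\done

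The bias thus returns to a constant whenever $\Lambda$ is a fixed integer power of $D$. The informal reason is a resonance. The coordinate selected for $u$ typically has $y_i(1)$ of order $1$ and $z_i(1)$ of order $D$, so its grid has ratio of order $D$. The same grid then has points of order $D^2,D^3,\dots$, which make this coordinate a likely winner at the weights $D,D^2,\dots$ as well.

\section{Keeping the Lowest $b$ Bits}\label{sec_bits}

Keeping $b$ bits of $t^*$ removes from (\ref{eqn_split}) all terms in which $k$ is not a multiple of $2^b$.

\begin{theorem}\label{thm_bits}
Let $b\geq1$ and $m=2^b$.
\begin{enumerate}
\item[(a)] For all $u$ and $v$, $\Bias_b\leq C\,2^{-b}$ with an absolute constant $C$. For the vectors (\ref{eqn_flat}) with any $D\geq3$ and $\Lambda=D^m$, we have $\Bias_b\asymp2^{-b}$.
\item[(b)] If $U=V=1$, then, with $\ell_i=|\log(v_i/u_i)|$,
\begin{align}\label{eqn_bits}
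\Bias_b\asymp\sum_{i:\,u_iv_i>0}\min(u_i,v_i)^2\,\big(e^{\ell_i/m}-1\big)\min\Big(1,\frac{\ell_i}{m^2}\Big).
\end{align}
Consequently, $\Bias_b\leq C\,8^{-b}\sum_iu_iv_i$. For $u=(\frac13,\frac23)$ and $v=(\frac23,\frac13)$, we have $\Bias_b\asymp8^{-b}$.
\end{enumerate}
\end{theorem}
\pf See Appendix~\ref{app_bits}.\done

By (a), no fixed number of bits makes the worst-case bias vanish with the dimension. By (b), on normalized data the lowest bits of $t^*$ are asymptotically more effective than a random $b$-bit hash of $t^*$, which would only multiply $\Bias_0$ by $2^{-b}$.

\section{0-Bit Consistent Weighted Sampling for Classification}\label{sec_class}

Take $N$ independent hashes, encode each index $i^*$ as a coordinate vector, and concatenate these with the factor $N^{-1/2}$. The inner product $\widehat K(u,v)$ of two such feature vectors is the fraction of hashes that collide. For examples $u^{(1)},\dots,u^{(n)}$ with labels $\sigma_1,\dots,\sigma_n\in\{-1,1\}$, the best margin $\Gamma(K)\geq0$ of a homogeneous linear classifier in the feature space of a kernel $K$ is given by the usual dual formula
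\begin{align}\notag
\Gamma(K)^2=\min_{\alpha\geq0,\ \sum_g\alpha_g=1}\ \sum_{g,h}\alpha_g\alpha_h\sigma_g\sigma_hK(u^{(g)},u^{(h)}).
\end{align}

\begin{corollary}
Suppose that every example sums to one and has squared Euclidean norm at most $\delta$. With probability at least $1-\epsilon$,
\begin{align}
\big|\Gamma(\widehat K)^2-\Gamma(J)^2\big|\leq\delta+\sqrt{\frac{\log(n^2/\epsilon)}{2N}}.
\end{align}
\end{corollary}
\pf By Theorem~\ref{thm_normalized} and Cauchy--Schwarz, each entry of $\widehat K$ has bias at most $\delta$. By Hoeffding's inequality and a union bound, all entries are within the square-root term of their means with probability at least $1-\epsilon$. Finally, $\sum_{g,h}\alpha_g\alpha_h=1$.\done

\section{Conclusion}\label{sec_conclusion}

0-bit CWS approximates the min-max kernel whenever every entry is small compared with the totals of both vectors. In this range, Theorem~\ref{thm_general} gives its bias up to a factor $1+o(1)$. Outside this range, the periodic grid can produce a constant bias even for flat vectors of arbitrarily high dimension. Normalizing the data to sum to one removes this effect, and each retained bit of $t^*$ then reduces the worst-case bias at the rate $1/8$ rather than $1/2$.

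\appendix

\section{Proof of Theorem~\ref{thm_general}}\label{app_general}

Condition on $(y_i(u_i),z_i(u_i),a_i(u_i))=(y,z,s)$ with $(y,z)\in R_{i,k}$. Then $a_i(v_i)=\theta s$. Ties have probability zero, so coordinate $i$ is selected for both vectors exactly when $a_j(u_j)>s$ and $a_j(v_j)>\theta s$ for all $j\neq i$. Independence of the coordinates and Lemma~\ref{lem_density} give (\ref{eqn_exact}).

By Lemma~\ref{lem_survival},
\begin{align}\notag
e^{-sQ_i(\theta)}\leq\prod_{j\neq i}S_j(s,\theta)\leq e^{-s\max\{U-u_i,\ \theta(V-v_i)\}}.
\end{align}
Since $\int_0^\infty se^{-sT}ds=T^{-2}$, this proves $B_{i,k}\geq A_{i,k}$ and the first inequality in (\ref{eqn_upper}). The second follows from $z>u_i$ and $z>\theta v_i$.

It remains to prove the upper bound in (\ref{eqn_main}). Let $\bar w$ be the largest entry of the two vectors. In Lemma~\ref{lem_survival} we have $\max(w,\theta w')\geq g/2$, so its two upper bounds together give
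\begin{align}\notag
\prod_{j\neq i}S_j(s,\theta)\leq\exp\Big\{-sQ_i(\theta)\Big(1-\frac{\min(1,s\bar w)}{2}\Big)\Big\}.
\end{align}
Put $T=z+Q_i(\theta)\geq U$ and substitute $x=sT$. Then $s\bar w\leq\kappa x$, and the inner integral in (\ref{eqn_exact}) is at most
\begin{align}\notag
\frac1{T^2}\int_0^\infty xe^{-x}e^{h(x)}dx,\qquad\text{where}\quad h(x)=\frac x2\min(1,\kappa x).
\end{align}
Since $h(x)\leq x/2$, the last integral is at most $4$. Since $e^{h}\leq1+he^{h}\leq1+\frac{\kappa x^2}{2}e^{x/2}$, it is also at most $1+\frac\kappa2\int_0^\infty x^3e^{-x/2}dx=1+48\kappa$.

\section{Proof of Theorem~\ref{thm_normalized}}\label{app_normalized}

Let $\tau=\sum_j(v_j-u_j)_+=\sum_j(u_j-v_j)_+$. Then $J=\frac{1-\tau}{1+\tau}$ and $\frac{1+J}{2}=\frac1{1+\tau}$. Fix $i$ with $0<u_i<v_i$, and put $\Delta_i=\frac{u_i(v_i-u_i)}{1+v_i-u_i}$. By (\ref{eqn_upper}),
\begin{align}\label{eqn_rectangle}
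\sum_{k\geq1}B_{i,k}\leq\int_{u_i}^{v_i}\int_0^{u_i}\frac{dy\,dz}{(z+1-u_i)^2}=\Delta_i.
\end{align}

For the lower bound, let $W=\tau-(v_i-u_i)$, so that $Q_i(\theta)=1-u_i+\theta W$. By (\ref{eqn_theta}), $\theta\leq y/u_i$. We use the identity
\begin{align}\label{eqn_elementary}
\int_0^{w}\frac{dy}{(A+A'y)^2}=\frac{w}{A(A+A'w)}\qquad(A>0,\ A'\geq0).
\end{align}
With (\ref{eqn_main}), it gives
\begin{align}\notag
\sum_{k\geq1}B_{i,k}\geq\int_{u_i}^{v_i}\frac{u_i\,dz}{(z+1-u_i)(z+1-u_i+W)}\geq\frac{u_i(v_i-u_i)}{(1+v_i-u_i)(1+\tau)}=\frac{\Delta_i}{1+\tau}.
\end{align}
Summing over $i$, and adding the symmetric terms with $0<v_i<u_i$, proves the two bounds in (\ref{eqn_normalized}). The inequality $\Delta\leq\sum_iu_iv_i$ follows from $|u_i-v_i|\leq\max(u_i,v_i)$.

To prove optimality, fix $\tau\in(0,1)$. For $u=(\frac{1-\tau}2,\frac{1+\tau}2)$ and $v=(\frac{1+\tau}2,\frac{1-\tau}2)$, we have $W=0$ in both terms. Then $\sum_kA_{i,k}$ equals the integral in (\ref{eqn_rectangle}), and $P_0-J=\Delta$.

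For the other coefficient, let $n$ be large and $g=\frac{1-\tau}{2n}$. Take $n$ coordinates of each of the four types
\begin{align}\notag
(u_i,v_i)=\big(g,\,g+\tfrac gn\big),\quad\big(g+\tfrac gn,\,g\big),\quad\big(\tfrac{\tau-g}{n},\,0\big),\quad\big(0,\,\tfrac{\tau-g}{n}\big).
\end{align}
These vectors sum to one, have the prescribed $\tau$, and have $\kappa\to0$ as $n\to\infty$. Only the first two types contribute to the bias or to $\Delta$, and they are symmetric. For the first type, $y/v_i\leq\theta\leq y/u_i$ and $v_i/u_i\to1$. Hence $z+Q_i(\theta)=(1+o(1))(1+\tau y/u_i)$ uniformly on the rectangle. By (\ref{eqn_main}) and (\ref{eqn_elementary}), $(P_0-J)/\Delta\to1/(1+\tau)$.

\section{Proof of Theorem~\ref{thm_unnormalized}}\label{app_unnormalized}

Fix $i$ with $0<u_i<v_i$. By (\ref{eqn_upper}) and $\theta\geq y/v_i$,
\begin{align}\notag
\sum_{k\geq1}B_{i,k}\leq(v_i-u_i)\int_0^{u_i}\frac{dy}{\max\{U,\ yV/v_i\}^2}\leq(v_i-u_i)\min\Big\{\frac{u_i}{U^2},\ \frac{2v_i}{UV}\Big\}=\frac{v_i-u_i}{U}\min(p_i,2q_i).
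\end{align}
Here $2v_i/(UV)$ is the value of the integral over $(0,\infty)$.

For the lower bound, let $A=(1+\kappa)U$. Since $z\leq v_i\leq\kappa U$ and $\theta\leq y/z$, we have $z+Q_i(\theta)\leq A+Vy/z$. By (\ref{eqn_main}) and (\ref{eqn_elementary}),
\begin{align}\notag
\sum_{k\geq1}B_{i,k}&\geq\int_{u_i}^{v_i}\frac{u_iz\,dz}{A(Az+Vu_i)}\geq\frac{u_iv_i(v_i-u_i)}{2A(Av_i+Vu_i)}\\\notag
&=\frac{v_i-u_i}{2(1+\kappa)U}\Big(\frac{1+\kappa}{p_i}+\frac1{q_i}\Big)^{-1}\geq\frac{v_i-u_i}{U}\cdot\frac{\min(p_i,q_i)}{2(1+\kappa)(2+\kappa)}.
\end{align}
Summing over $i$ and adding the symmetric terms proves the theorem.

\section{Proof of Theorem~\ref{thm_flat}}\label{app_flat}

\subsection{Part (a)}

We have $z+Q_i(\theta)\leq z+D+D^2y/z$. By (\ref{eqn_main}), (\ref{eqn_elementary}) and the substitution $z=D\zeta$,
\begin{align}\notag
P_0-J\geq D\int_1^D\frac{dz}{(z+D)(z+D+D^2/z)}=\int_{1/D}^1\frac{\zeta\,d\zeta}{(1+\zeta)(1+\zeta+\zeta^2)}.
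\end{align}
The integrand equals $\frac{1+\zeta}{1+\zeta+\zeta^2}-\frac1{1+\zeta}$. Its integral over $(0,1)$ is $\frac12\log3+\frac{\pi}{6\sqrt3}-\log2$.

\subsection{Part (b)}

We first rewrite Theorem~\ref{thm_general} in logarithmic coordinates. For $\ell,s>0$ and $0<\omega\leq1$, define
\begin{align}\notag
\mu_k(s)=\int_{\{r:\ |kr-\ell|<r-s\}}e^{-r}dr,\qquad G_k(\omega)=\int_0^\infty\min(1,\omega e^s)^2\,\mu_k(s)\,ds.
\end{align}
The dependence on $\ell$ is suppressed. The domain of the first integral is empty unless $h=\ell/k-s>0$, in which case it is the interval
\begin{align}\label{eqn_interval}
\Big(\frac{\ell+s}{k+1},\ \frac{\ell-s}{k-1}\Big)=\Big(\frac\ell k-\frac h{k+1},\ \frac\ell k+\frac h{k-1}\Big).
\end{align}
For $k=1$ the right endpoint is $\infty$. Every point $r$ of this interval satisfies $r>s$ and $|k-\ell/r|<1$. So each $r$ is counted for at most two values of $k$, and
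\begin{align}\label{eqn_musum}
\sum_{k\geq1}\mu_k(s)\leq2e^{-s}.
\end{align}

\begin{lemma}\label{lem_log}
For arbitrary $u,v$, a coordinate with $0<u_i<v_i$, and $\ell=\log(v_i/u_i)$,
\begin{align}\notag
\tfrac19\,G_k(\min(p_i,q_i))\leq B_{i,k}\leq G_k(\max(p_i,q_i)).
\end{align}
\end{lemma}
\pf Substitute $z=u_ie^x$ and $y=ze^{-r}$, and put $x'=x+kr-\ell$. Then $dy\,dz=z^2e^{-r}dx\,dr$. Up to a null set, $R_{i,k}$ becomes
\begin{align}\label{eqn_quadrilateral}
\{(x,r):\ 0<x<r,\ \ 0<x'<r\}.
\end{align}
Also $z/U=p_ie^x$ and $z/(\theta V)=q_ie^{x'}$. Since $z+Q_i(\theta)\leq3\max\{z,U,\theta V\}$, Theorem~\ref{thm_general} places $B_{i,k}$ between $1/9$ and $1$ times the integral of $e^{-r}\min(1,p_ie^x,q_ie^{x'})^2$ over (\ref{eqn_quadrilateral}). Replace both $p_i$ and $q_i$ by their minimum for a lower bound, and by their maximum for an upper bound. For fixed $r$, the variable $s=\min(x,x')$ is a translate of $x$ and ranges over $(0,\,r-|kr-\ell|)$. Exchanging the integrals over $r$ and $s$ gives the claim.\done

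Now let $L=\log D$, $\ell=\gamma L$, $n=\lceil\gamma\rceil$ and $G_k=G_k(1/D)$. By Lemma~\ref{lem_log}, $P_0-J\asymp D\sum_kG_k$.

For $k\geq n$, only $s<\ell/n\leq L$ contributes. By (\ref{eqn_musum}),
\begin{align}\notag
\sum_{k\geq n}G_k\leq2D^{-2}\int_0^{\ell/n}e^sds\leq2D^{\gamma/n-2}.
\end{align}
For $1\leq k<n$, use $\mu_k(s)\leq e^{-(\ell+s)/(k+1)}$ and split the integral at $s=L$. This gives
\begin{align}\notag
G_k\leq(k+2)D^{-(\gamma+1)/(k+1)}\leq(n+1)D^{-(\gamma+1)/n}.
\end{align}

For lower bounds, put $s_k=\min(L,\ell/k)$ and suppose $s_k\geq1$. For $s\in[s_k-1,s_k-\frac12]$, the interval (\ref{eqn_interval}) has length at least $\frac1{2(k+1)}$. On its initial segment of that length, $r\leq(\ell+s_k)/(k+1)$. Therefore
\begin{align}\label{eqn_Glower}
G_k\geq\frac{1}{4e^2(k+1)}\exp\Big\{2(s_k-L)-\frac{\ell+s_k}{k+1}\Big\}.
\end{align}
For $k=n$, the exponential equals $D^{\gamma/n-2}$. For $k=n-1\geq1$, it equals $D^{-(\gamma+1)/n}$. Thus, for large $D$ and up to constants depending on $\gamma$, the bias is
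\begin{align}\notag
D^{-(n-\gamma)/n}+\mathbf{1}\{n\geq2\}\,D^{-(\gamma-n+1)/n}.
\end{align}
The larger of the two terms is $D^{-d(\gamma)/n}$.

\subsection{Part (c)}

Let $\ell=\log\Lambda$, $X_j=1/z_j(1)$ and $Y_j=\Lambda/z_j(\Lambda)$. Then $i^*(u)=\arg\min_jc_jX_j$ and $i^*(v)=\arg\min_jc_jY_j$. With braces denoting fractional parts,
\begin{align}\notag
-\log X_j=r_j(1-\beta_j),\qquad-\log Y_j=r_j\big(1-\{\beta_j+\ell/r_j\}\big).
\end{align}
The variable $1/r_j$ has a density. By the Riemann--Lebesgue lemma, as $\ell\to\infty$ the pair $(r_j,\{\ell/r_j\})$ converges in law to $r_j$ and an independent uniform variable. So $(X_j,Y_j)$ converges in law to a pair $(X,Y)$ for which, given $r\sim\mathrm{Gamma}(2,1)$, the variables $-\log X$ and $-\log Y$ are independent and uniform on $(0,r)$. Ties have probability zero under the limit law. Hence the limit of $P_0$ exists, and
\begin{align}\notag
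P_\infty(D)=D\,E\big[S(cX,cY)^{D-1}\big],\qquad\text{where}\quad S(\alpha,\alpha')=\PR(cX>\alpha,\ cY>\alpha').
\end{align}
By Lemma~\ref{lem_density}, each of $X$ and $Y$ is uniform, and each of $cX$ and $cY$ is a standard exponential.

For $h=e^{-s}<1$,
\begin{align}\notag
\PR(X\leq h,\ Y\leq h)=\int_s^\infty\frac{(r-s)^2}{r}e^{-r}dr\leq\frac{2h}{\log(1/h)}.
\end{align}
This probability is therefore $o(h)$ as $h\to0$, and it is at most $h$ for all $h>0$. Since $E(1/c)=1$, dominated convergence gives $\PR(cX\leq\alpha/D,\ cY\leq\alpha'/D)=o(1/D)$ for fixed $\alpha,\alpha'$. It follows that $S(\alpha/D,\alpha'/D)^{D-1}\to e^{-\alpha-\alpha'}$. For $D\geq2$, the function $F_D(\xi,\eta)=E\big[S(c\xi/D,c\eta/D)^{D-1}\big]$ thus satisfies
\begin{align}\label{eqn_FD}
F_D(\xi,\eta)\to\frac1{(1+\xi+\eta)^2},\qquad F_D(\xi,\eta)\leq\frac1{(1+\max(\xi,\eta)/2)^2}.
\end{align}
The inequality uses $S(\alpha,\alpha')\leq e^{-\max(\alpha,\alpha')}$.

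Let $L=\log D$ and $E_1(s)=\int_s^\infty r^{-1}e^{-r}dr$. The pair $(-\log X,-\log Y)$ has density $E_1(\max(x,x'))$. Changing variables to $(\xi,\eta)=(DX,DY)$ gives
\begin{align}\notag
L\,P_\infty(D)=\iint_{(0,D)^2}\frac{LD\,E_1(L-\log\min(\xi,\eta))}{\xi\eta}\,F_D(\xi,\eta)\,d\xi\,d\eta.
\end{align}
By (\ref{eqn_FD}), the part with $\min(\xi,\eta)>\sqrt D$ is at most
\begin{align}\notag
LD\,E\big[(DX/2)^{-2}\,\mathbf{1}\{X>D^{-1/2}\}\big]\leq\frac{4L}{\sqrt D}\to0.
\end{align}
On the remaining part we use $E_1(s)\leq e^{-s}/s$, and $E_1(s)\sim e^{-s}/s$ as $s\to\infty$. The fraction in the integrand is then at most $2/\max(\xi,\eta)$, and it tends to $1/\max(\xi,\eta)$. With (\ref{eqn_FD}), this provides an integrable majorant, so
\begin{align}\notag
L\,P_\infty(D)\to\iint_{(0,\infty)^2}\frac{d\xi\,d\eta}{\max(\xi,\eta)(1+\xi+\eta)^2}=2\int_0^\infty\frac{d\eta}{(1+\eta)(1+2\eta)}=2\log2.
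\end{align}

\section{Proof of Theorem~\ref{thm_bits}}\label{app_bits}

\subsection{Part (a)}

Fix $\ell,s>0$. For $k\geq2$, the interval (\ref{eqn_interval}) has length at most $3h/k$ and left endpoint at least $s+2h/3$. Hence
\begin{align}\notag
\mu_k(s)\leq\frac{3e^{-s}}{k}f(\ell/k),\qquad\text{where}\quad f(r)=(r-s)_+\,e^{-2(r-s)/3}.
\end{align}
Group the multiples $k=jm$ according to $2^n\leq j<2^{n+1}$, for $n\geq0$. Within a group, $\sum1/k\leq1/m$, and $\ell/k$ lies in $I_n=(2^{-n-1}\ell/m,\ 2^{-n}\ell/m]$.

The function $f$ vanishes on $(0,s]$ and is at most $1$ everywhere. At most two of the intervals $I_n$ meet $(s,2s]$. For $r>2s$ we have $f(r)\leq re^{-r/3}$, and the suprema of $re^{-r/3}$ over the dyadic intervals $I_n$ have a sum bounded by an absolute constant. Thus $\sum_n\sup_{I_n}f$ is bounded independently of $\ell$, $s$ and $m$, and
\begin{align}\notag
\sum_{j\geq1}\mu_{jm}(s)\leq\frac{C'e^{-s}}{m}
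\end{align}
for an absolute constant $C'$. Since $\int_0^\infty\min(1,\omega e^s)^2e^{-s}ds\leq2\omega$, Lemma~\ref{lem_log} and (\ref{eqn_split}) give
\begin{align}\notag
\Bias_b\leq\frac{2C'}{m}\sum_i\max(p_i,q_i)\leq\frac{4C'}{m}.
\end{align}

For the vectors (\ref{eqn_flat}) with $\Lambda=D^m$ and $D\geq3$, apply (\ref{eqn_Glower}) with $k=m$, $\ell=mL$ and $s_k=L\geq1$. It gives
\begin{align}\notag
\Bias_b\geq\frac D9\,G_m(1/D)\geq\frac1{36e^2(m+1)}.
\end{align}

\subsection{Part (b)}

Let $U=V=1$, fix $i$ with $0<u_i<v_i$, and write $\ell=\ell_i$. On $R_{i,k}$ we have $z+Q_i(\theta)\leq\sum_j\max(u_j,v_j)\leq2$. By Theorem~\ref{thm_general},
\begin{align}\notag
\tfrac14\,\mathrm{area}(R_{i,k})\leq B_{i,k}\leq\mathrm{area}(R_{i,k}).
\end{align}
This area is $u_i^2$ times the integral of $e^{2x-r}$ over the region (\ref{eqn_quadrilateral}).

Let $k\geq2$ and $g=\ell/k$. The region is the union of two triangles that share the edge from $(x,r)=(0,g)$ to $(g,g)$. Their third vertices are $(\frac{gk}{k+1},\frac{gk}{k+1})$ and $(0,\frac{gk}{k-1})$, and their areas are $\frac{g^2}{2(k+1)}$ and $\frac{g^2}{2(k-1)}$.

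If an affine function $\varphi$ takes the values $g$, $g-d_1$, $g-d_2$ at the vertices of a triangle $T$, with $d_1,d_2\geq0$, then
\begin{align}\notag
\int_Te^\varphi\asymp\frac{\mathrm{area}(T)\,e^g}{(1+d_1)(1+d_2)}.
\end{align}
To see this, map $T$ to the standard triangle, which contains $[0,\frac12]^2$ and is contained in $[0,1]^2$. For $\varphi=2x-r$, the first triangle has $(d_1,d_2)=(2g,\frac g{k+1})$. The second has the same $d_1$, a larger $d_2$, and at most three times the area. Therefore
\begin{align}\notag
B_{i,k}\asymp u_i^2\cdot\frac{ge^g}{1+g}\cdot\frac{g/k}{1+g/k}\asymp u_i^2\,\psi(k),\qquad\text{where}\quad\psi(k)=\big(e^{\ell/k}-1\big)\min\Big(1,\frac\ell{k^2}\Big).
\end{align}

It remains to sum over $k=jm$. Now put $g=\ell/m$. For $j\geq2$, convexity gives
\begin{align}\notag
e^{g/j}-1\leq\frac2j\big(e^{g/2}-1\big)\leq\frac2j\,e^{-g/2}\big(e^g-1\big).
\end{align}
Also $\min(1,\frac{g}{mj^2})\leq\frac{1+g}{j^2}\min(1,\frac gm)$. Since $(1+g)e^{-g/2}\leq2$, we obtain $\psi(jm)\leq4j^{-3}\psi(m)$. Hence $\sum_{j\geq1}\psi(jm)\asymp\psi(m)$, which proves (\ref{eqn_bits}).

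Finally, $m\geq2$ gives $\psi(m)\leq\ell^2e^{\ell/2}/m^3\leq3e^\ell/m^3$, and $u_i^2e^\ell=u_iv_i$. This proves the upper bound. For $\ell=\log2$ we have $\psi(m)\geq(\log2)^2/m^3$, which proves the claim for the stated example.

\begin{thebibliography}{99}
\small

\bibitem{Charikar} M.~Charikar. Similarity estimation techniques from rounding algorithms. In {\em STOC}, 2002.

\bibitem{DMS} M.~Daliri, C.~Musco, and A.~T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.

\bibitem{Ertl} O.~Ertl. ProbMinHash: A class of locality-sensitive hash algorithms for the (probability) Jaccard similarity. arXiv:1911.00675, 2019.

\bibitem{Ioffe} S.~Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. In {\em ICDM}, 2010.

\bibitem{Li15} P.~Li. 0-bit consistent weighted sampling. In {\em KDD}, 2015.

\bibitem{Li17} P.~Li. Linearized GMM kernels and normalized random Fourier features. In {\em KDD}, 2017.

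\bibitem{LLSZ} P.~Li, X.~Li, G.~Samorodnitsky, and W.~Zhao. Consistent sampling through extremal process. In {\em WWW}, 2021.

\bibitem{LSH} P.~Li, G.~Samorodnitsky, and J.~Hopcroft. Sign stable projections, sign Cauchy projections and chi-square kernels. arXiv:1308.1009, 2013.

\bibitem{LZ22} P.~Li and W.~Zhao. GCWSNet: Generalized consistent weighted sampling for scalable and accurate training of neural networks. In {\em CIKM}, 2022.

\bibitem{MMT} M.~Manasse, F.~McSherry, and K.~Talwar. Consistent weighted sampling. Technical Report MSR-TR-2010-73, Microsoft Research, 2010.

\bibitem{MJ} R.~Moulton and Y.~Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. arXiv:1809.04052, 2018.

\bibitem{RSN} E.~Raff, J.~Sylvester, and C.~Nicholas. Engineering a simplified 0-bit consistent weighted sampling. arXiv:1804.00069, 2018.

\bibitem{Wu} W.~Wu, B.~Li, L.~Chen, J.~Gao, and C.~Zhang. A review for weighted MinHash algorithms. arXiv:1811.04633, 2018.

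\end{thebibliography}

\end{document}
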